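# The Statistical Resolution of Minimum Average Cost Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

All minimum average cost clusterings of a similarity graph can be computed in polynomial time. We ask what they estimate when the data are a random sample, and how accurately. For Gaussian similarities, the optimal average cost is a density level, and the clusterings estimate the cluster tree of the density. We determine the best error attainable by any bandwidth, up to a constant factor. For $\alpha$-Hölder densities on $\mathbb R^d$, with $0<\alpha\le1$ and $d\ge2$, it is $r_n^{\alpha/(1+\alpha)}$, where $r_n$ is the minimax matching distance of $n$ random points. In the plane, one bandwidth comes within a factor $(\log n)^{1/8}$ of the minimax rate for all such $\alpha$ at once, and the remaining logarithmic loss is unavoidable. In higher dimensions the loss is a power of $n$. The lower bound holds even if the bandwidth is chosen with knowledge of both the sample and the density.

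## 1 Introduction

Let $V$ be a set of $n$ data points and $f$ a nonnegative submodular function on its subsets. The cost of a partition $\mathcal P$ of $V$ is $f[\mathcal P]=\sum_{S\in\mathcal P}f(S)$. Nagano, Kawahara and Iwata [19] call $\mathcal P$ a $\beta$-minimum average cost ($\beta$-MAC) clustering if it minimizes $f[\mathcal P]/(|\mathcal P|-\beta)$ subject to $|\mathcal P|>\beta$. They compute these clusterings for all $\beta$ in polynomial time, and they argue that the resulting number of clusters reflects the data. In their experiments, $f$ is the cut function of a complete graph with Gaussian similarities. This raises a question. If the points are drawn from a density $p$, which features of $p$ do MAC clusterings see, and how small a feature can they resolve?

MAC clusterings are closely tied to the strength of a graph [5], the principal lattice of partitions [20] and info-clustering [3]. We know of no earlier analysis of their behavior on samples from a density. Large-sample limits are known for Cheeger and ratio cuts [11] and for modularity [6], and they solve weighted perimeter problems. Aamari *et al.* [1] found the limit of the coreness, a related graph quantity, which is in general not a function of the local density.

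The *cluster tree* of Hartigan [14] consists of the components of the sets $\{p\ge\lambda\}$. It is usually estimated by thresholding a density estimate [4, 9]. For $\alpha$-Hölder densities, Wang *et al.* [24] attain the error $(\log n/n)^{\alpha/(2\alpha+d)}$, which is the minimax rate of density estimation in the supremum norm, and they give a corresponding lower bound for cluster trees. Their bandwidth depends on $\alpha$. Adaptive methods such as [23] add a step that selects it.

In this paper, we show that MAC clusterings estimate the cluster tree, and we find their exact rate. Put

$$
r_n=(\ell_n/n)^{1/d},\qquad \ell_n=\begin{cases}(\log n)^{3/2}&(d=2),\\ \log n&(d\ge3).\end{cases}
$$

Above any fixed positive density level, a bandwidth proportional to $r_n$ gives error $O(r_n^{\alpha/(1+\alpha)})$ for every $\alpha\in(0,1]$ (Theorem 9). When that level is small, no choice of bandwidth does better (Theorem 15). The rates compare as follows.

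| | MAC clustering | minimax rate |
|---|---|---|
| $d=2$ | $\big((\log n)^{3/2}/n\big)^{\alpha/(2\alpha+2)}$ | $(\log n/n)^{\alpha/(2\alpha+2)}$ |
| $d\ge3$ | $(\log n/n)^{\alpha/(d\alpha+d)}$ | $(\log n/n)^{\alpha/(2\alpha+d)}$ |

The upper bound does not come from accurate degrees. At this bandwidth the degrees, which form a kernel density estimate, fluctuate by a negative power of $\log n$. The optimization nevertheless achieves polynomially small error, because the total degree noise in *every* set of points is smaller than the cost of cutting that set out.

Comparing bulk noise with boundary cost is the argument of Imry and Ma [16], whose sharp planar form is due to Ding and Wirth [7]. The partition problem below is known to describe a Potts model [2]. An analogous adaptivity in the plane was shown by Hütter and Rigollet [15] for total variation denoising on a grid, in mean squared error. The quantity $r_n$ comes from the matching theorems [17, 21, 22].

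Section 2 defines the error and records the structure of optimal partitions. Section 3 proves the upper bound, assuming one probabilistic lemma, which is established in Section 4. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Minimum Average Cost Clustering of a Sample

We first relate MAC clusterings to a hierarchy indexed by a level $\lambda$. Throughout, $d\ge2$ is fixed and $n$ is sufficiently large. Positive constants $c,C$ may change from line to line and depend only on $d$ unless stated otherwise. The closed ball with center $x$ and radius $r$ is $B(x,r)$.

### 2.1 Definition

Let $V$ consist of $n$ independent points with density $p$ on $\mathbb R^d$. Let $K(z)=(2\pi)^{-d/2}e^{-|z|^2/2}$, so that $K<1/6$. For a bandwidth $\sigma>0$, set

$$
w(x,y)=\frac1{n\sigma^d}K\Big(\frac{x-y}\sigma\Big)\quad(x\ne y),\qquad w(x,x)=0.
$$

Write $w(S,T)=\sum_{x\in S,y\in T}w(x,y)$ and $e(T)=w(T,T)$. The cost is $f(S)=w(S,V\setminus S)$. The factor $1/(n\sigma^d)$ does not affect the MAC clusterings. Following [19], let

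$$
h(\lambda)=\min_{\mathcal P}\{f[\mathcal P]-\lambda|\mathcal P|\}.
$$

We call a minimizer *$\lambda$-optimal*. By [19, §2.2], the minimum average cost is

$$
\lambda(\beta)=\max\{\lambda\ge0:-h(\lambda)\le\beta\lambda\},\tag{1}
$$

and every $\beta$-MAC clustering is $\lambda(\beta)$-optimal. Conversely, a $\lambda$-optimal partition with at least two blocks is a $\beta$-MAC clustering for $\beta=-h(\lambda)/\lambda$.

For distinct $x,y\in V$, define the estimated and true merge heights

$$
\hat u(x,y)=\sup\{\lambda:\text{some $\lambda$-optimal partition has $x,y$ in one block}\},\qquad
u(x,y)=\sup_\Gamma\inf_{z\in\Gamma}p(z),
$$

where $\Gamma$ ranges over paths from $x$ to $y$. For $t>0$, the error is

$$
\Delta_t(\sigma)=\max_{x\ne y\in V}\big|\max\{\hat u(x,y),t\}-\max\{u(x,y),t\}\big|.
$$

This is the merge distortion [9] above level $t$, with $\lambda$ as the height in the estimated tree.

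### 2.2 Structure property

Call a finite set $S$ *$\lambda$-strong* if $\sum_{T\in\mathcal Q}w(T,S\setminus T)\ge\lambda(|\mathcal Q|-1)$ for every partition $\mathcal Q$ of $S$. This property depends only on the weights inside $S$. It persists when $\lambda$ decreases or the weights increase. A set is *proper* if it has at least two points. The following standard facts (see [5, 20]) hold for any weighted finite set.

**Lemma 1.** *Let $\mathcal P$ be $\lambda$-optimal.*

*(a) Every block of $\mathcal P$ is $\lambda$-strong.*

*(b) If $U$ meets $k$ blocks, the ordered pairs of $U$ lying in different blocks have total weight at most $\lambda(k-1)$. In particular, $w(S,S')\le\lambda/2$ for distinct blocks, and a $\lambda'$-strong set with $\lambda'>\lambda$ lies in one block.*

*(c) If $S$ is $\lambda$-strong and $T\subseteq S$, then $e(T)+2w(T,S\setminus T)\ge\lambda(|T|-1)$. If $\emptyset\ne T\ne S$, then $w(T,S\setminus T)\ge\lambda/2$.*

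*Proof.* For (a), refine a block. For (b), merge the $k$ blocks. For (c), apply the definition to the partition formed by $S\setminus T$ and the singletons of $T$, and to $\{T,S\setminus T\}$. $\square$

## 3 The upper bound

We treat homogeneous point sets first and then compare the sample with them locally. It is convenient to work at *unit scale*: lengths are divided by $\sigma$, and weights and levels are multiplied by $n\sigma^d$. Then $w(x,y)=K(x-y)$, and the level $\lambda$ becomes $\mu=n\sigma^d\lambda$. Sections 3.1, 3.2 and 4 use this scale.

### 3.1 Regular point sets

Let $\Lambda$ be a cube of large integer side $L$, tiled by unit *cells*. Let $\Lambda'$ be the concentric cube of side $L/2$. For a set $Y\subset\Lambda$ of $N$ points, put

$$
m=(N-1)/L^d,\qquad \deg(y)=w(\{y\},Y),\qquad \operatorname{cut}(T)=w(T,Y\setminus T).
$$

In this section $m\ge\log n$. We call $Y$ *even* if each cell contains between $m/2$ and $2m$ of its points. Summing over cells then gives

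$$
\sum_{y\in Y:\,|y-x|\ge s}K(x-y)\le Cme^{-s}\qquad(x\in\mathbb R^d,\ s\ge0).\tag{2}
$$

For a union $A$ of cells, $\operatorname{Per}(A)$ is the number of unit faces on its boundary.

**Lemma 2.** *Let $Y$ be even and $T\subseteq Y\cap\Lambda'$. Let $A$ be the union of the cells in which more than half of the points belong to $T$.*

*(a) $m\,|T\triangle(Y\cap A)|+m^2\operatorname{Per}(A)\le C\operatorname{cut}(T)$.*

*(b) If $|T|\ge m/8$, then $\operatorname{cut}(T)\ge cm^2(|T|/m)^{1-1/d}$.*

*(c) For $s>\sqrt d$, pairs at distance more than $s$ contribute at most $Ce^{-s}\operatorname{cut}(T)$ to $\operatorname{cut}(T)$.*

*Proof.* (a) Distinct points in equal or adjacent cells have weight at least $c$. The set $T$ separates each point of $T\triangle(Y\cap A)$ from at least $m/4$ points of its cell. It also separates at least $(m/4)^2$ pairs across each boundary face of $A$.

(b) If $|T\triangle(Y\cap A)|\ge|T|/2$, then (a) gives $\operatorname{cut}(T)\ge cm|T|$, which suffices. Otherwise $A$ has volume at least $|T|/(4m)$, and we apply (a) and the isoperimetric inequality.

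(c) Let $q(Q,Q')$ be the probability that $T$ separates independent uniform points of $Y\cap Q$ and $Y\cap Q'$. This function satisfies the triangle inequality. Its sum over adjacent cells is at most $C\operatorname{cut}(T)/m^2$.

For $z\in\mathbb Z^d\setminus\{0\}$, join each cell $Q$ to $Q+z$ by a translate of one fixed monotone lattice path. If both cells lie in $\Lambda$, so does the path. Hence $\sum_Qq(Q,Q+z)\le C|z|\operatorname{cut}(T)/m^2$. There are at most $4m^2q(Q,Q+z)$ separated pairs between $Q$ and $Q+z$, each of weight at most $Ce^{-2|z|}$. Summing over $|z|\ge s-\sqrt d$ proves the claim. $\square$

Fix $D=D(d)\ge\sqrt d+1$ such that $Ce^{-D}\le1/16$ for the constants in (2) and Lemma 2(c). We call $Y$ *regular* if it is even and

$$
\Big|\sum_{y\in Y}K(x-y)-m\Big|\le\frac m{32}\quad\text{for all }x\in\Lambda',\tag{3}
$$

$$
\Big|\sum_{y\in T}(\deg(y)-m)\Big|\le\frac14\operatorname{cut}(T)\quad\text{for all }T\subseteq Y\cap\Lambda'.\tag{4}
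$$

Since $e(T)=\sum_{y\in T}\deg(y)-\operatorname{cut}(T)$, condition (4) says that

$$
m|T|-\tfrac54\operatorname{cut}(T)\le e(T)\le m|T|-\tfrac34\operatorname{cut}(T).\tag{5}
$$

The essential feature of (5) is that it has no error term proportional to $|T|$.

**Lemma 3.** *For every $a>0$ there is $C_*=C_*(a,d)\ge1$ with the following property. If $L=n^5$, $C_*\ell_n\le m\le4n$, and $Y$ consists of $N$ independent uniform points of $\Lambda$, then $Y$ is regular with probability at least $1-n^{-a}$.*

The proof is postponed to Section 4.

### 3.2 Clusters of a regular set

The next lemma is a discrete version of the density estimates for sets of minimal perimeter (see [18]). Given $Z\subseteq Y$ and a center $x$, write

$$
T_\rho=Z\cap B(x,\rho),\qquad b(\rho)=\sum_{y\in T_\rho}e^{|y-x|-\rho}.
$$

By (2),

$$
w(T_\rho,Y\setminus B(x,\rho))\le Cm\,b(\rho).\tag{6}
$$

**Lemma 4.** *Let $Y$ be even, $B(x,R)\subseteq\Lambda'$, $R>D$, $0<\delta\le1$ and $|T_D|\ge m/8$. Suppose that*

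$$
\delta m|T_\rho|+\tfrac14\operatorname{cut}(T_\rho)\le C_1m\,b(\rho)\qquad(D\le\rho\le R).\tag{7}
$$

*Then $\delta R\le C_2$, where $C_2$ depends only on $d$ and $C_1$.*

*Proof.* Constants here may depend on $C_1$. Put $v(\rho)=|T_\rho|/m$ and $I(s)=\int_D^s(\delta v+v^{1-1/d})\,d\rho$. We have $\int_0^sb(\rho)\,d\rho\le|T_s|$. Integrating (7) and using Lemma 2(b) therefore gives $v(s)\ge cI(s)$.

It follows that $I'\ge c(\delta I+I^{1-1/d})$ almost everywhere. Thus $J=I^{1/d}$ satisfies $J'\ge c(\delta J+1)$ on $(D,R]$, and $1+\delta J(R)\ge e^{c\delta(R-D)}$. On the other hand, $J(R)\le Cv(R)^{1/d}\le CR$. Hence $e^{c\delta R}\le C(1+\delta R)$, which bounds $\delta R$. $\square$

In the next two lemmas, $Y$ is regular, $B(x,3R)\subseteq\Lambda'$, $2\sqrt{\log n}\le R\le n$, and $\delta=C_3/R$ for a sufficiently large constant $C_3=C_3(d)\ge1$. As $n$ is large, we have $\delta\le1/10$ and $R\ge2D$.

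**Lemma 5.** *No proper $m(1+\delta)$-strong set $S$ with $|S|\le n$ and $S\cap B(x,3R)\subseteq Y$ contains $x$.*

*Proof.* Suppose that $x\in S$, and let $Z=S\cap B(x,3R)$. The weight from any point of $B(x,R)$ to $S\setminus Z$ is at most $ne^{-R^2/2}\le1/n$. Lemma 1(c) gives $w(\{x\},S)\ge m/2$, and the points of $Z$ outside $B(x,D)$ contribute at most $m/16$ to this. So $|T_D|\ge m/8$.

Let $T=T_\rho$ with $D\le\rho\le R$. By Lemma 1(c), (5) and (6),

$$
m(1+\delta)(|T|-1)\le m|T|-\tfrac34\operatorname{cut}(T)+Cm\,b(\rho)+2|T|/n.
$$

Here $2/n\le\delta m/2$, and Lemma 2(b) gives $m(1+\delta)\le\frac12\operatorname{cut}(T)$. So (7) holds with $\delta/2$ in place of $\delta$. This contradicts Lemma 4 once $C_3>2C_2$. $\square$

**Lemma 6.** *Some $m(1-\delta)$-strong subset of $Y\cap B(x,3R)$ contains $Y\cap B(x,2D)$.*

*Proof.* Let $\mu=m(1-\delta)$, and take a $\mu$-optimal partition of $Y\cap B(x,3R)$. Degrees and cuts still refer to $Y$.

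If $y$ lies in a proper block $S$, then $w(\{y\},S)\ge\mu/2$, so $|S\cap B(y,D)|\ge m/4$ by (2). Two proper blocks within distance $4D$ would therefore have weight at least $cm^2>\mu/2$ between them, contrary to Lemma 1(b). So distinct proper blocks are more than $4D$ apart. It suffices to show that the set $Z$ of points forming singleton blocks misses $B(x,R)$.

Let $y\in Z\cap B(x,2R)$. At most one proper block meets $B(y,D)$, and it contributes at most $\mu/2$ to $\deg(y)$. Since $\deg(y)\ge15m/16$ by (3), we obtain

$$
|Z\cap B(y,D)|\ge m/4.\tag{8}
$$

Suppose that $x_0\in Z\cap B(x,R)$. Define $T_\rho$ and $b(\rho)$ with center $x_0$, and let $T=T_\rho$ with $D\le\rho\le R$. Let $k$ be the number of proper blocks within distance $D$ of $T$, and let $M$ be their union. Lemma 1(b), applied to $T\cup M$, gives

$$
e(T)+2w(T,M)\le\mu(|T|+k).
$$

A pair in $T\times(Y\setminus T)$ is longer than $D$, or ends outside $B(x_0,\rho)$, or ends in $M$. By Lemma 2(c) and (6), $w(T,M)\ge\frac{15}{16}\operatorname{cut}(T)-Cm\,b(\rho)$. With (5), this yields

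$$
\delta m|T|+\tfrac58\operatorname{cut}(T)\le mk+Cm\,b(\rho).
$$

It remains to bound $k$. A proper block $S$ within distance $D$ of $T_{\rho-D}$ has $w(T,S)\ge cm^2$ by (8). There are at most $C\operatorname{cut}(T)/m^2$ such blocks. Each remaining block is within distance $D$ of a point of $T\setminus T_{\rho-D}$. There are at most $e^Db(\rho)$ such points, and each accounts for at most one block.

Thus $mk\le\frac14\operatorname{cut}(T)+Cm\,b(\rho)$, and (7) holds. Since $|T_D|\ge m/4$ by (8), this contradicts Lemma 4 for large $C_3$. $\square$

We also need to know that a cluster of small diameter pays for its boundary.

**Lemma 7.** *Let $Y$ be regular, and let $S\subseteq Y\cap\Lambda'$ be a proper $\mu$-strong set of diameter $s$, with $\mu\ge m/2$. Then $\mu\le m(1-c/(1+s))$.*

*Proof.* Put $\mu'=\min\{\mu,m\}$. Lemma 1(c) gives $|S|\ge m/4$ and $e(S)\ge\mu'(|S|-1)$. By (5) and Lemma 2(b),

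$$
(m-\mu')|S|\ge\tfrac34\operatorname{cut}(S)-m\ge cm|S|\,(|S|/m)^{-1/d}.
$$

Since $|S|\le Cm(1+s)^d$, the claim follows. $\square$

### 3.3 General densities

We can now describe the optimal partitions of the sample. The statement is in the original scale and requires no smoothness.

**Theorem 8.** *There are constants $C_0\ge1$, $c_1>0$ and $n_0$, depending only on $d$, such that for all $n\ge n_0$, every density $p$ and every $\sigma>0$, the following holds with probability at least $1-1/n$. Simultaneously for all*

$$
\lambda\ge\tau:=\frac{C_0\ell_n}{n\sigma^d},\qquad 6\sigma\sqrt{\log n}\le r\le n\sigma,
$$

*and all $\lambda$-optimal partitions $\mathcal P$:*

*(i) If $x\in V$ and $p\le\lambda(1-C_0\sigma/r)$ on $B(x,r)$, then $\{x\}\in\mathcal P$.*

*(ii) If $x,y\in V$ are joined by a path on whose closed $r$-neighborhood $p\ge\lambda(1+C_0\sigma/r)$, then they lie in one block of $\mathcal P$.*

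*(iii) Every $\lambda$-strong subset of $V$ is connected by steps of length at most $2\sigma\sqrt{\log n}$.*

*(iv) Every proper $\lambda$-strong subset of $V$ of diameter $s\le n\sigma$ contains a point $x$ with $p(x)\ge\lambda(1+c_1\sigma/(\sigma+s))$.*

*Proof.* Pass to unit scale. The sample then has density $g/n$, where $g(x)=n\sigma^dp(\sigma x)$. We may assume that $\mu\le n$. Otherwise there is no proper $\mu$-strong set, and the hypothesis of (ii) contradicts $\int g=n$.

Two subsets of $V$ at distance more than $2\sqrt{\log n}$ have weight less than $1/2\le\mu/2$ between them. So (iii) follows from Lemma 1(c).

*Coupling.* Tile $\mathbb R^d$ by unit cells. Call a cell *heavy* if the integral of $g$ over its $n$-neighborhood is at least $n^{-3}$. There are at most $Cn^{d+4}$ heavy cells. By a union bound over pairs, with probability at least $1-n^{-2}$ every sample point within distance $n$ of another lies in a heavy cell. By (iii), this covers all points of proper strong sets.

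Let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d\times[0,\infty)$. Realize $V$ as the projection of the points of $\Pi$ under the graph of $g$, conditioned on their number being $n$. The conditioning event has probability at least $1/(e\sqrt n)$.

For each heavy cell, take a cube $\Lambda$ of side $n^5$ centered in it. Let $Y_\theta$ be the projection of $\Pi\cap(\Lambda\times[0,\theta])$. For $B\subseteq\Lambda$,

$$
g\le\theta\text{ on }B\ \Rightarrow\ V\cap B\subseteq Y_\theta,\qquad
g\ge\theta\text{ on }B\ \Rightarrow\ Y_\theta\cap B\subseteq V.\tag{9}
$$

Before conditioning, the points above $\Lambda$, listed by height, project to independent uniform points. Each $Y_\theta$ is an initial segment of this list. Apply Lemma 3 with $a=6d+9$ to all initial segments in its range and all heavy cells. Apply also the Chernoff bound to $|Y_\theta|$ on a grid of mesh $n^{-3}$ in $\theta$.

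After conditioning, the following still holds with probability at least $1-n^{-2}$. For every heavy cell and every $\theta\in[2C_*\ell_n,2n]$, the set $Y_\theta$ is regular and its parameter $m$ satisfies $|m/\theta-1|\le n^{-2}$. Set $C_0=\max\{4C_*,9C_3\}$, $R=r/(3\sigma)$ and $\delta=C_3/R$. Then $C_0\sigma/r\ge3\delta$ and $\delta\ge1/n$.

*Proof of (i).* Suppose that $x$ lies in a proper block. Use the cube of its heavy cell, with $\theta=\mu(1-3\delta)$. Then $m(1+\delta)\le\mu$, so Lemma 1(a) and (9) contradict Lemma 5.

*Proof of (ii).* Every point $z$ of the path lies in a heavy cell. Take $\theta=\mu(1+3\delta)$, so that $m(1-\delta)>\mu$. By (9) and Lemmas 6 and 1(b), one block $S_z$ of $\mathcal P$ contains $Y_\theta\cap B(z,2D)$.

By (2) and (3), every sample point in $B(z,D)$ has weight at least $m-m/32-m/16-1>\mu/2$ to $S_z$. It therefore belongs to $S_z$. Moreover, $B(z,D-1)$ contains a sample point. Hence $S_z=S_{z'}$ for points $z,z'$ of the path with $|z-z'|\le1$, and (ii) follows.

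*Proof of (iv).* Let the set $S$ have diameter $s\le n$ at unit scale. Suppose that $g<\theta:=\mu(1+c_1/(1+s))$ on $S$. Then $S\subseteq Y_\theta\cap\Lambda'$ for the cube of a heavy cell meeting $S$. Lemma 7 gives

$$
1\le\Big(1+\frac{c_1}{1+s}\Big)(1+n^{-2})\Big(1-\frac c{1+s}\Big),
$$

which is false for a sufficiently small constant $c_1$. $\square$

Let $\mathcal H_\alpha$ be the class of densities on $\mathbb R^d$ satisfying $|p(x)-p(y)|\le|x-y|^\alpha$. They are bounded by a constant depending only on $d$. Our first main result follows from Theorem 8.

**Theorem 9.** *Fix $t>0$ and put $\sigma=(C_0/t)^{1/d}r_n$. For every $\alpha\in(0,1]$, all $n\ge n_0(d,t,\alpha)$ and every $p\in\mathcal H_\alpha$, with probability at least $1-1/n$,*

$$
\Delta_t(\sigma)\le C(d,t)\,r_n^{\alpha/(1+\alpha)}.
$$

*Proof.* Here $\tau=t$, and $r=\sigma^{1/(1+\alpha)}$ is admissible in Theorem 8. Let $M=\sup p$ and $\varepsilon=C_0\sigma/r\le1/2$.

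Suppose that distinct points $x,y$ share a block at a level $\lambda\ge t$. By (i), $\lambda\le2M$ and $p\ge\lambda(1-\varepsilon)-r^\alpha$ at every point of the block. Joining these points by the segments given by (iii), we get $u(x,y)\ge\lambda-2M\varepsilon-2r^\alpha$.

Conversely, if $t\le\lambda<u(x,y)-r^\alpha-M\varepsilon$, then (ii) gives $\hat u(x,y)\ge\lambda$. Thus $\Delta_t(\sigma)\le2r^\alpha+2MC_0\sigma/r$, which has the stated order. $\square$

Since $r$ is free in Theorem 8, the same partitions also adapt locally. For example, suppose that $d=2$ and $p$ equals a constant greater than $t$ on a fixed disk. Then the merge heights in a smaller concentric disk have error $O(n^{-1/2}(\log n)^{3/4})$.

Theorem 8 also identifies the parameter $\beta$. Any fixed positive density level corresponds to a value of $\beta$ proportional to $n$.

**Corollary 10.** *Let $p$ be uniformly continuous, $\sigma/r_n\to\infty$ and $\sigma\sqrt{\log n}\to0$. For $0<b<1$, $\lambda(bn)$ converges in probability to the unique solution of*

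$$
\Phi(\lambda):=\int p\,(1-p/\lambda)_+=b.
$$

*Proof.* We have $-h(\lambda)=\int_0^\lambda|\mathcal P_s|\,ds$, where $\mathcal P_s$ is $s$-optimal. Fix $\eta>0$. Cover the compact set $\{p\ge\eta\}$ by finitely many balls on which $p$ varies by less than $\eta/2$. Parts (i) and (ii), with $r=6\sigma\sqrt{\log n}$, give uniformly for $\eta\le s\le\lambda$

$$
|\{x\in V:p(x)<s-\eta\}|\le|\mathcal P_s|\le|\{x\in V:p(x)<s+\eta\}|+O(1).
$$

Apply the law of large numbers and let $\eta\to0$. This gives $-h(\lambda)/(n\lambda)\to\Phi(\lambda)$ in probability. The left side is nondecreasing in $\lambda$, and $\Phi$ is an increasing bijection from $(0,\infty)$ to $(0,1)$. Now apply (1). $\square$

## 4 Bounding the noise

In this section we prove Lemma 3. A sum of degrees has a linear part and a quadratic part, and we treat them separately.

### 4.1 Matchings and U-statistics

We use two known results.

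**Theorem 11** ([17, 22]; see [10, Theorem 1.1]). *Fix $a>0$ and take $N$ independent uniform points of $[0,1]^d$. With probability $1-O(N^{-a})$, their empirical measure can be coupled with Lebesgue measure so that no mass moves farther than $C(a,d)\,r_N$.*

For i.i.d. variables $Y_1,\dots,Y_N$ and a bounded kernel $k$, put

$$
\bar k(y,z)=k(y,z)-\mathbb Ek(y,Y_1)-\mathbb Ek(Y_1,z)+\mathbb Ek(Y_1,Y_2).
$$

Let $\|k\|_2^2=\mathbb Ek(Y_1,Y_2)^2$ and $\|k\|_{2,\infty}^2=\sup_y\mathbb Ek(y,Y_1)^2+\sup_z\mathbb Ek(Y_1,z)^2$. Let $\|k\|_{\rm op}$ be the norm of $k$ as an integral operator on $L^2$ of the law of $Y_1$.

**Theorem 12** ([12]; see [13, §3.4]). *There is an absolute constant $C$ such that, for $s\ge1$, with probability at least $1-Ce^{-s}$,*

$$
\Big|\sum_{i\ne j}\bar k(Y_i,Y_j)\Big|\le C\big(N\|k\|_2s^{1/2}+N\|k\|_{\rm op}s+N^{1/2}\|k\|_{2,\infty}s^{3/2}+\|k\|_\infty s^2\big).
$$

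The inequality is usually stated for symmetric centered kernels. Symmetrizing and centering increase each norm by at most an absolute factor.

### 4.2 Random sets are regular

Let $Y$ consist of $N$ independent uniform points of $\Lambda$. Put

$$
\nu=\sum_{y\in Y}\delta_y-\frac N{L^d}\operatorname{Leb}|_\Lambda,\qquad\varphi=K*1_\Lambda.
$$

**Lemma 13.** *Fix $a,b>0$. Let $L\le n^5$ and $b\log n\le m\le4n$. With probability at least $1-n^{-a}$, every union $A$ of cells of $\Lambda$ satisfies*

$$
\Big|\sum_{y\in Y\cap A}(\deg(y)-m\varphi(y))-m\int K*1_A\,d\nu\Big|\le C(a,b,d)\,m\log n\,\operatorname{Per}(A).
$$

*Proof.* For a bounded function $\psi$ supported on $\Lambda$, define

$$
U(\psi)=\sum_{y\in Y}\psi(y)(\deg(y)-m\varphi(y))-m\int K*\psi\,d\nu.
$$

Since $m=(N-1)/L^d$, direct expansion gives $U(\psi)=\sum_{i\ne j}\bar k(Y_i,Y_j)$ for $k(y,z)=\psi(y)K(y-z)$.

For a cell face $F$ with unit normal $\mathbf n_F$, consider the normalized solid angle

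$$
\psi_F(y)=\frac{1_\Lambda(y)}{|\mathbb S^{d-1}|}\int_F\frac{(x-y)\cdot\mathbf n_F}{|x-y|^d}\,dS(x).
$$

We have $|\psi_F(y)|\le C(1+\operatorname{dist}(y,F))^{1-d}$, and so $\int\psi_F^2\le C\log n$. Convolution with $K$ is a contraction on $L^2(\mathbb R^d)$. The kernel associated with $\psi_F$ therefore satisfies

$$
N\|k\|_2\le Cm\sqrt{\log n},\quad N\|k\|_{\rm op}\le Cm,\quad N\|k\|_{2,\infty}^2\le Cm,\quad\|k\|_\infty\le C.
$$

Apply Theorem 12 with $s$ a large multiple of $\log n$. There are polynomially many faces, so with the required probability $|U(\psi_F)|\le C(a,b,d)\,m\log n$ for all of them.

By Gauss's law, $1_A=\sum_{F\subseteq\partial A}\pm\psi_F$ off the cell boundaries. Since $U$ is linear, the lemma follows. $\square$

*Proof of Lemma 3.* We have $n\le N\le n^{C}$. Apply Theorem 11 and Lemma 13, with exponent $a+1$ and with $b=1$. The two measures defining $\nu$ can then be coupled with displacement at most $\varepsilon=C(a,d)C_*^{-1/d}$. We can make $\varepsilon$ as small as we wish by increasing $C_*$. The constants below may depend on $a$, but not on $C_*$.

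Each cell count lies between $(1-2\varepsilon)^dN/L^d$ and $(1+2\varepsilon)^dN/L^d$, so $Y$ is even. For a smooth function $\psi$, the coupling gives

$$
\Big|\int\psi\,d\nu\Big|\le2\varepsilon m\int\sup_{B(x,1)}|\nabla\psi|\,dx.\tag{10}
$$

On cells meeting $\Lambda'$ we have $0\le1-\varphi\le e^{-n}$. Taking $\psi=K(x-\cdot)$ in (10) proves (3). It also gives $|\deg(y)-m|\le C\varepsilon m$ on these cells.

Let $T\subseteq Y\cap\Lambda'$, and let $A$ be as in Lemma 2. The divergence theorem gives $|\nabla(K*1_A)(x)|\le\int_{\partial A}K(x-z)\,dS(z)$. So (10) yields $|\int K*1_A\,d\nu|\le C\varepsilon m\operatorname{Per}(A)$. By Lemma 13 and $\log n\le m/C_*$,

$$
\Big|\sum_{y\in Y\cap A}(\deg(y)-m)\Big|\le C(\varepsilon+1/C_*)\,m^2\operatorname{Per}(A).
$$

Here we absorbed the error $mNe^{-n}\le1$ from replacing $\varphi$ by $1$, which arises only when $A\ne\emptyset$.

Passing from $Y\cap A$ to $T$ changes the sum by at most $C\varepsilon m|T\triangle(Y\cap A)|$. By Lemma 2(a), the total is at most $C(\varepsilon+1/C_*)\operatorname{cut}(T)$. This proves (4) for large $C_*$. $\square$

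## 5 The lower bound

We show that every bandwidth fails on the same sample. A large bandwidth flattens a narrow mode, and a small one isolates a point. In the plane there is a range between these two, in which random fluctuations form a cluster above the true density level.

For that range we need one more known result. A *lower layer* of a square is a subset closed under decreasing either coordinate within the square.

**Theorem 14** (Shor [21]; see also [8]). *Let $Y$ consist of $N$ independent uniform points of the unit square. For large $N$,*

$$
\mathbb E\sup_G\big||Y\cap G|-N\operatorname{area}(G)\big|\ge c\sqrt N(\log N)^{3/4},
$$

*where $G$ ranges over lower layers.*

This is the discrepancy form of the lower bound for up-right matchings. Moving one point changes the supremum by at most $1$. By the bounded differences inequality, the bound therefore also holds with probability $1-o(1)$, with a smaller $c$.

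**Theorem 15.** *Let $\alpha\in(0,1]$. There is $t_0=t_0(d,\alpha)>0$ with the following property. For each $t\in(0,t_0]$ there are $c'>0$ and densities $p_n\in\mathcal H_\alpha$ such that, for large $n$, a sample of size $n$ from $p_n$ satisfies*

$$
\inf_{\sigma>0}\Delta_t(\sigma)\ge c'\,r_n^{\alpha/(1+\alpha)}
$$

*with probability at least $9/10$.*

*Proof.* Fix a small constant $t_1=t_1(d)\le1/4$, and let $t\le t_1/2$. For a small constant $\kappa>0$, put

$$
r=\kappa r_n^{1/(1+\alpha)},\qquad\eta=r^\alpha/2,\qquad p_n(x)=p_0(x)+\eta(1-|x|/r)_+.
$$

Here $p_0$ is $\frac12$-Lipschitz with values in $[0,t_1]$. It equals $t_1$ on $B(0,1)$ and equals $2t$ on a distant ball $B'$ of radius $2$. A third distant plateau makes the total mass of $p_n$ equal to one. Both summands have Hölder constant at most $1/2$, so $p_n\in\mathcal H_\alpha$.

Define $\sigma_0$ and $\sigma_1$ by

$$
2tn\sigma_0^d=c_0\log n,\qquad t_1n\sigma_1^d=C_0\ell_n,
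$$

where $c_0=c_0(d)$ is chosen below. Note that $\sigma_1\ge r_n$. Since $K(z/\sigma)$ increases with $\sigma$, a set that is $\lambda$-strong at bandwidth $\sigma$ is $\lambda(\sigma/\sigma')^d$-strong at any bandwidth $\sigma'\ge\sigma$.

*Large bandwidths: $\sigma\ge\sigma_1$.* Consider the grid of bandwidths $\sigma_1(1+n^{-1/2})^k$, $k\ge0$, up to $2t_1^{-1/d}$. It has $O(\sqrt n\log n)$ points. With probability $1-o(1)$, the conclusions of Theorem 8 hold at all of them, and $B(0,r/8)$ contains two sample points.

Suppose that $\Delta_t(\sigma)<\eta/8$. These two points have true merge height at least $t_1+7\eta/8$. So they share a block $S$ at some level $\lambda>t_1+3\eta/4$. The bound on $\Delta_t$ forces $p_n>t_1$ on $S$, so $S\subseteq B(0,r)$. Also, Lemma 1(c) gives $\lambda\le\sigma^{-d}$, so $\sigma\le t_1^{-1/d}$.

Let $\sigma'\ge\sigma$ be the next grid point. Since $n^{-1/2}=o(\eta)$, the set $S$ is $t_1$-strong at bandwidth $\sigma'$. Theorem 8(iv) gives

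$$
\eta\ge\frac{t_1c_1\sigma'}{\sigma'+2r}\ge\frac{t_1c_1r_n}{3r}.
$$

But $\eta r=\kappa^{1+\alpha}r_n/2$, a contradiction for small $\kappa$. Hence $\Delta_t(\sigma)\ge\eta/8$ for all $\sigma\ge\sigma_1$.

*Small bandwidths: $\sigma\le\sigma_0$.* Choose $\rho\ge\sqrt d$ with $\int_{|z|>\rho}K\le1/400$. Call a sample point *isolated* if it lies in the unit ball concentric with $B'$ and has no other sample point within distance $\rho\sigma_0$. Let $W$ count the isolated points. Writing $v_d$ for the volume of the unit ball,

$$
\mathbb EW=2tv_dn\,(1-2tv_d\rho^d\sigma_0^d)^{n-1}\ge n^{3/4}
$$

if $c_0=c_0(d)$ is small. By a packing argument, moving one point changes $W$ by at most $C$. The Efron–Stein inequality gives $\operatorname{Var}W\le Cn$, so $W\ge\mathbb EW/2$ with probability $1-o(1)$.

Condition on a given sample point $x$ being isolated. At bandwidth $\sigma_0$, the expectation of $f(\{x\})$ is then at most $2t/400+o(1)\le t/100$. So the expected number of isolated points with $f(\{x\})>t/2$ is at most $\mathbb EW/50$. By Markov's inequality, with probability at least $24/25-o(1)$, some isolated point $x$ has $f(\{x\})\le t/2$.

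The function $\sigma^{-d}K(z/\sigma)$ increases in $\sigma$ for $\sigma\le|z|/\sqrt d$. Thus $f(\{x\})\le t/2$ for every $\sigma\le\sigma_0$. By Lemma 1, $\hat u(x,y)\le t$ for all $y$. On the other hand, $u(x,y)=2t$ for any other sample point $y\in B'$. Hence $\Delta_t(\sigma)\ge t$ for all $\sigma\le\sigma_0$.

If $d\ge3$ and $t$ is small, then $\sigma_0\ge\sigma_1$ and the proof is complete.

*Intermediate bandwidths: $d=2$ and $\sigma_0\le\sigma\le\sigma_1$.* Put $\gamma=\alpha/(4+4\alpha)$, and fix a square in $B'$ of side $s=n^{\gamma-1/2}$. The number $N$ of sample points in it has mean $\bar N=2tn^{2\gamma}$. With probability $1-o(1)$, we have $|N-\bar N|\le\sqrt{\bar N}(\log n)^{1/4}$. Condition on such an $N$. The points in the square are then independent and uniform.

Given $\sigma$, let $L=\lceil s/\sigma\rceil\le n^\gamma$. Rescale the square to a square $\Lambda$ of side $L$, and call its points $Y$. This is unit scale for the bandwidth $s/L\le\sigma$. Uniformly in $\sigma$,

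$$
\frac{c_0}2\log n\le m\le\frac{3C_0t}{t_1}(\log n)^{3/2},\qquad N-1\ge\bar N(1-1/L).\tag{11}
$$

With probability $1-o(1)$, for all these values of $L$, the conclusion of Lemma 13 holds and every cell has at most $Cm$ points. The latter follows from the Chernoff bound. The constants here do not depend on $t$.

By Theorem 14, with probability $1-o(1)$ there is also a set $G$, either a lower layer or its complement, with

$$
\nu(G)\ge c\sqrt N(\log N)^{3/4}\ge c\gamma^{3/4}t^{-1/2}\,mL.\tag{12}
$$

The second inequality uses (11). The same set, rescaled, serves for all $L$.

Let $A$ be the union of the cells whose interiors meet $G$, and let $T=Y\cap A$. Then $\operatorname{Per}(A)\le4L$, and $A$ differs from $G$ in at most $2L$ cells. We have $|K*1_A-1_A|\le Ce^{-\operatorname{dist}(\cdot,\partial A)}$, and likewise for $\Lambda$. Summing over cells gives

$$
\int K*1_A\,d\nu\ge\nu(G)-CmL,\qquad\sum_{y\in T}(1-\varphi(y))\le CmL,\qquad\operatorname{cut}(T)\le Cm^2L.
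$$

Since $\log n\le Cm$, Lemma 13 now yields

$$
e(T)\ge m|T|+m\,\nu(G)-Cm^2L.
$$

For $t\le t_0(\alpha)$, inequality (12) makes the right side at least $m|T|+20m^2L$. As $|T|\le N\le2mL^2$, we obtain $e(T)\ge\mu|T|$ with $\mu=m(1+10/L)$.

At level $\mu$, the partition of $T$ into singletons is therefore worse than $\{T\}$. By Lemma 1(a), $T$ contains a proper $\mu$-strong set $S$. In the original scale and at bandwidth $\sigma$, this set is $\lambda$-strong with

$$
\lambda=\frac\mu{n\sigma^2}\ge2t(1-1/L)^3(1+10/L)\ge2t(1+1/L).
$$

Here we used (11) and $\sigma(L-1)\le s$.

By Lemma 1(b), two points of $S$ have $\hat u\ge\lambda$, whereas their true merge height is $2t$. Hence $\Delta_t(\sigma)\ge2tn^{-\gamma}$ throughout the intermediate range. This exceeds $r_n^{\alpha/(1+\alpha)}=n^{-2\gamma+o(1)}$.

The three ranges cover all $\sigma>0$, and their events hold together with probability at least $24/25-o(1)$. $\square$

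## 6 Concluding remarks

MAC clusterings with Gaussian similarities estimate the cluster tree, with the optimal average cost serving as the density level. Their best error over $\mathcal H_\alpha$, above a small fixed level, has order exactly $r_n^{\alpha/(1+\alpha)}$. In the plane, one run of the algorithm of [19] is thus nearly minimax for all $\alpha\in(0,1]$, without any bandwidth selection. In higher dimensions, no selection rule makes it minimax.

We have not determined the rate for $\alpha>1$. Our lower bound is also specific to Gaussian similarities with $\lambda$ as the estimated height. It would be interesting to know whether the matching distance limits every translation-invariant similarity in the same way.

## References

[1] E. Aamari, E. Arias-Castro, and C. Berenfeld: From graph centrality to data depth. arXiv:2105.03122.

[2] J.-Ch. Anglès d'Auriac, F. Iglói, M. Preissmann, and A. Sebő: Optimal cooperation and submodularity for computing Potts' partition functions with a large number of states. *Journal of Physics A*, **35** (2002).

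[3] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced, and T. Liu: Info-clustering: A mathematical theory for data clustering. arXiv:1605.01233.

[4] K. Chaudhuri, S. Dasgupta, S. Kpotufe, and U. von Luxburg: Consistent procedures for cluster tree estimation and pruning. arXiv:1406.1546.

[5] W. H. Cunningham: Optimal attack and reinforcement of a network. *Journal of the ACM*, **32** (1985).

[6] E. Davis and S. Sethuraman: Consistency of modularity clustering on random geometric graphs. arXiv:1604.03993.

[7] J. Ding and M. Wirth: Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Mathematical Journal*, **172** (2023).

[8] R. M. Dudley: *Uniform Central Limit Theorems* (Second Edition). Cambridge University Press, 2014.

[9] J. Eldridge, M. Belkin, and Y. Wang: Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering. In *COLT 2015*. arXiv:1506.06422.

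[10] N. García Trillos and D. Slepčev: On the rate of convergence of empirical measures in ∞-transportation distance. *Canadian Journal of Mathematics*, **67** (2015). arXiv:1407.1157.

[11] N. García Trillos, D. Slepčev, J. von Brecht, T. Laurent, and X. Bresson: Consistency of Cheeger and ratio graph cuts. arXiv:1411.6590.

[12] E. Giné, R. Latała, and J. Zinn: Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, Birkhäuser, 2000.

[13] E. Giné and R. Nickl: *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press, 2016.

[14] J. A. Hartigan: Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, **76** (1981).

[15] J.-C. Hütter and P. Rigollet: Optimal rates for total variation denoising. In *COLT 2016*.

[16] Y. Imry and S.-K. Ma: Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters*, **35** (1975).

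[17] T. Leighton and P. Shor: Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, **9** (1989).

[18] F. Maggi: *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge University Press, 2012.

[19] K. Nagano, Y. Kawahara, and S. Iwata: Minimum average cost clustering. In *Advances in Neural Information Processing Systems*, **23** (2010).

[20] H. Narayanan: The principal lattice of partitions of a submodular function. *Linear Algebra and its Applications*, **144** (1991).

[21] P. W. Shor: The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, **6** (1986).

[22] P. W. Shor and J. E. Yukich: Minimax grid matching and empirical measures. *Annals of Probability*, **19** (1991).

[23] I. Steinwart: Fully adaptive density-based clustering. arXiv:1409.8437.

[24] D. Wang, X. Lu, and A. Rinaldo: DBSCAN: Optimal rates for density based clustering. arXiv:1706.03113.
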